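# Exceptional Horizons for A Priori Suboptimality Estimates in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The a priori suboptimality estimate used for horizon adaptation infers closed loop performance from the decay of the predicted stage costs. We show that this estimate is false as stated, and we determine how much of it can be saved. For any $d-1$ prescribed horizons of length at least three, there is a controllable linear quadratic problem with $d$ states for which it reports almost optimal performance along diverging closed loops. With one soft constraint, two states suffice to mislead it at arbitrarily many horizons. Conversely, for unconstrained linear systems with $d$ states and smooth, strongly convex costs, we prove a corrected estimate which holds at all but $d$ horizons, with constants independent of the system matrices. For the corrected estimate the number $d$ is optimal.

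## 1. Introduction

A nonlinear model predictive controller (NMPC) solves a finite horizon optimal control problem, applies the first input and starts again from the next state. Truncating the horizon may destroy stability. One can prevent this by terminal constraints [9] or terminal costs [2], or one can leave the problem unchanged and take the horizon long enough [6, 7].

The guarantees for the last approach, including recent ones [10], rest on a controllability bound valid on a whole set of states. Such a bound is rarely known. Grüne and Pannek [5] therefore proposed two estimates which are evaluated along the computed trajectory. The *a posteriori* estimate compares optimal values at consecutive states; see [13] for extensions. The *a priori* estimate measures a decay constant on the current prediction and inserts it into a formula of Grüne and Rantzer [7]. It underlies the a priori shortening strategy of Jahn and Pannek [8] and the fixed point and monotone prolongation strategies of Pannek [12]. The conclusion of [12] singles out its improvement, through a closer analysis of a parameter $\hat N$, as the main task for further work.

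Our aim is to find the limits of such an improvement. We show that no choice of $\hat N$ below the horizon length makes the estimate valid, and that no other formula in the measured constant does. Its failures can, however, be counted. For linear systems with $d$ states and no hard constraints we prove the following.

- With positive definite quadratic costs, the estimate can certify diverging closed loops at any $d-1$ prescribed horizons of length at least three (Theorem 5).
- With a soft constraint and $d=2$, it can be misled along every horizon sequence in a prescribed range $\{3,\dots,K\}$ which decreases by at most one per step (Theorem 6).
- With smooth, strongly convex costs, comparing the first predicted stage cost with the last $d+1$ gives a valid estimate at all but $d$ horizons. The number $d$ cannot be lowered (Theorem 8 and Proposition 10).

We are not aware of an earlier counterexample to the a priori estimate, or of a bound on the number of horizons at which such an estimate fails. It is known that performance need not be monotone in the horizon [4]. The worst change of the first input between two horizons was recently computed for linear quadratic problems under norm bounds on the system matrices [3]. Our upper bound needs neither norm bounds nor stabilizability. The theorems of [6, 7] and the a posteriori estimate are not affected by our examples.

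Section 2 recalls the estimate, and Section 3 constructs the examples. Section 4 proves the corrected estimate for fixed horizons and a version for varying ones. Section 5 gives an instance that can be checked by hand, and Section 6 concludes.

## 2. Setup and Preliminaries

We consider the system

$$x^+=Ax+Bu,\qquad x\in\mathbb R^d,\quad u\in\mathbb R^m,$$

with a stage cost $l$ of the following kind.

**Assumption 1.** The function $l$ is continuously differentiable with $l(0)=0$ and $\nabla l(0)=0$. There are a number $\kappa\ge1$ and an inner product on $\mathbb R^{d+m}$, with norm $|\cdot|$, such that $l-\frac12|\cdot|^2$ and $\frac\kappa2|\cdot|^2-l$ are convex.

Since the inner product is free, $\kappa=1$ describes exactly the positive definite quadratic costs. Gradients of $l$ refer to this inner product. With $g=\nabla l(a)-\nabla l(b)$ we have the standard inequalities [11, Section 2.1]

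$$\langle g,a-b\rangle\ge\max\{|a-b|^2,\ |g|^2/\kappa\},\qquad |a|^2\le2l(a),\qquad|\nabla l(a)|^2\le2\kappa l(a).\tag{1}$$

A *trajectory* of length $N$ is a sequence $a_k=(x_k,u_k)$, $0\le k<N$, obeying the dynamics. It starts in $x_0$ and ends in $x_N$. The *$N$-plan* at $x$ is the unique trajectory starting in $x$ which minimizes $\sum_{k<N}l(a_k)$. We denote its cost by $V_N(x)$, its first input by $\mu_N(x)$, its stage costs by $\lambda_k$, and its tail costs by

$$T_{N,k}(x)=\lambda_k+\dots+\lambda_{N-1},\qquad T_{N,N}(x)=0.$$

Tails of plans are plans, so $T_{N,k}(x)=V_{N-k}(x_k)$.

A horizon sequence $(N_n)$ defines the closed loop $x(n+1)=Ax(n)+B\mu_{N_n}(x(n))$, with stage costs $l_n=l(x(n),\mu_{N_n}(x(n)))$. Let $V_\infty$ be the infinite horizon optimal value function. The closed loop has *suboptimality degree* at least $\alpha>0$ if

$$\alpha\sum_{j\ge n}l_j\le V_{N_n}(x(n))\le V_\infty(x(n))\qquad\text{for all }n.\tag{2}$$

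By (1), this implies $x(n)\to0$.

**Definition 2** ([12, Assumption 3]). Let $\gamma>0$ and $2\le\hat N\le N$. An $N$-plan *passes the test* $(\gamma,\hat N)$ if

$$T_{N,N-\hat N}\le(\gamma+1)\max_{2\le j\le\hat N}l\big(x_{N-j},\mu_{j-1}(x_{N-j})\big)$$

and $T_{N,k}\le(\gamma+1)\lambda_k$ for $0\le k<N-\hat N$.

Put $q=\gamma/(\gamma+1)$. The following statement is [12, Theorem 4], where it is attributed to [5, Theorem 7]. It also appears as [8, Theorem 3.3].

**Claim 3.** Let $N_n=N$ for all $n$. If all plans along the closed loop pass the test $(\gamma,\hat N)$ and

$$\alpha_{\rm pri}:=1-\gamma^2q^{N-\hat N}>0,$$

then (2) holds with $\alpha=\alpha_{\rm pri}$.

We treat the case $\hat N<N$ throughout. Our examples satisfy

$$T_{N,1}\le\gamma\lambda_0,\qquad T_{N,k}\le(\gamma+1)V_1(x_k)\quad(1\le k\le N-2).\tag{3}$$

Since $V_1(x)=\min_ul(x,u)$, a plan satisfying (3) passes the test $(\gamma,\hat N)$ for every $\hat N\in\{2,\dots,N-1\}$.

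## 3. Misleading the A Priori Estimate

Both constructions use a fast unstable mode which the controller notices only at the end of its horizon. The first input pushes the growth of this mode just beyond the horizon. A stable mode, excited by the same input, dominates the remaining predicted costs and makes them decay.

### 3.1. Quadratic Costs

We first describe the unstable mode.

**Lemma 4.** *Fix $H,N\ge3$ and consider*

$$z^+=\beta(z+u),\qquad l=u^2+\tfrac12\beta^{3-2H}z^2.$$

*Write $V_k(z)=p_kz^2$. As $\beta\to\infty$, the $N$-plan at $z=1$ has $T_{N,1}=O(1/\beta)$, and the following holds.*

| Horizon | First input | Successor state |
|---|---|---|
| $N<H$ | $o(1)$ | $(1+o(1))\beta$ |
| $N=H$ | $-1+o(1)$ | $2+o(1)$ |
| $N>H$ | $-1+o(1)$ | $o(1)$ |

*Moreover, $1/p_{N-1}=O(\beta)$ if $N\ge H$.*

*Proof.* Put $y_k=\beta^2p_k$ and $y=y_{N-1}$. Minimizing $u^2+y(1+u)^2$ gives the first input $-y/(1+y)$, the successor $\beta/(1+y)$ and $T_{N,1}=y/(1+y)^2$. The Riccati recursion reads

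$$y_1=\tfrac12\beta^{5-2H},\qquad y_{k+1}=y_1+\frac{\beta^2y_k}{1+y_k}.$$

By induction, $y_k\sim\frac12\beta^{2(k-H)+3}$ for $k\le H-1$ and $y_k\sim\beta^2$ for $k\ge H$. In the three cases we thus have $y=O(1/\beta)$, $y\sim\beta/2$ and $y\sim\beta^2$. All assertions follow. ∎

A single stable mode can hide any number of such unstable modes.

**Theorem 5.** *Let $d\ge2$, $\gamma>0$ and integers $3\le H_1<\dots<H_{d-1}\le K$ be given. There is a controllable system with $d$ states, $d-1$ inputs and a positive definite quadratic cost such that, for each $i$, there are $\xi\ne0$ and $\rho>1$ with the following properties.*

1. *The closed loop with constant horizon $H_i$ starting in $\xi$ is $x(n)=\rho^n\xi$.*
2. *At every state of this closed loop, the plans of all horizons $3\le N\le K$ satisfy (3).*

*Proof.* Choose $\sigma\in(0,1)$ with $1/(1-\sigma^2)<\gamma+1$. Take $d-1$ copies $(z^{(j)},u^{(j)})$ of the problem in Lemma 4, with $H=H_j$. Add a state $w$ with

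$$w^+=\sigma w+\sum_ju^{(j)},$$

and add $\eta w^2$ to the sum of the stage costs, where $\eta=\beta^{-3/4}$. For $\beta>1$ the system is controllable by the Hautus test. We let $\beta\to\infty$. All estimates below are uniform over Euclidean unit initial states and $3\le N\le K$.

*Step 1: the coupling is weak.* Write the cost of an input sequence as $J(u)+\eta W(u)$ with $W=\sum_{k<N}w_k^2$. The function $W$ is convex and does not depend on $\beta$. Let $\bar u$ minimize $J$. It consists of the optimal inputs from Lemma 4 and is therefore bounded.

Let $\bar u+e$ be the input of the true plan. We have $J(\bar u+e)=J(\bar u)+Q(e)$, where $Q(e)\ge\|e\|^2$ is the $J$-cost of the input $e$ from the zero state. Optimality and convexity give

$$Q(e)\le\eta\big(W(\bar u)-W(\bar u+e)\big)\le O(\eta)\|e\|.$$

Hence $\|e\|=O(\eta)$ and $Q(e)=O(\eta^2)$. This has two consequences.

- (a) In the stages $1,\dots,N-1$ of the plan, the cost terms other than $\eta w_k^2$ add up to $O(1/\beta+\eta^2)=o(\eta)$.
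- (b) The coupling changes the successor of $z^{(j)}$ by $\Delta_j=\beta e_0^{(j)}=o(\beta)$. If $H_j\le N$, then $p^{(j)}_{N-1}\Delta_j^2\le Q(e)$ yields the better bound $\Delta_j=O(\eta\sqrt\beta)=o(1)$.

*Step 2: an unstable eigenvector.* Let $F$ be the closed loop matrix for the horizon $H_i$. In $\rho I-F$, divide the rows of the states $z^{(j)}$ with $j>i$ by $\beta$. By Lemma 4 and Step 1, the result converges, uniformly for bounded $\rho$, to the matrix of the linear map with components

$$\rho z^{(j)}\ (j<i),\qquad(\rho-2)z^{(i)},\qquad-z^{(j)}\ (j>i),\qquad(\rho-\sigma)w+\sum_{j\le i}z^{(j)}.$$

Its determinant $\pm\rho^{i-1}(\rho-2)(\rho-\sigma)$ changes sign at $2$. So $F$ has real eigenvalues $\rho_\beta\to2$.

At $\rho=2$ the kernel of the limit is spanned by a unit vector $x_*$. Its only nonzero entries are $z_*^{(i)}$ and $w_*=-z_*^{(i)}/(2-\sigma)$. With suitable signs, unit eigenvectors $\xi_\beta$ for $\rho_\beta$ converge to $x_*$.

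*Step 3: the test.* Consider the $N$-plan at $\xi_\beta$. Its state $w_1$ tends to $\omega=2w_*$ if $N\ge H_i$, and to $\omega=\sigma w_*$ otherwise. By (a), the later inputs tend to zero. Thus $w_k\to\sigma^{k-1}\omega\ne0$ and

$$\limsup_{\beta\to\infty}\frac{T_{N,k}}{\eta w_k^2}\le\frac1{1-\sigma^2}<\gamma+1\qquad(1\le k<N).$$

Since $V_1(x_k)\ge\eta w_k^2$, the second part of (3) holds for large $\beta$.

If $N\ge H_i$, then $\lambda_0$ stays away from zero while $T_{N,1}\to0$. If $N<H_i$, then $\lambda_0\ge\eta w_0^2$ and

$$\limsup_{\beta\to\infty}\frac{T_{N,1}}{\eta w_0^2}\le\frac{\sigma^2}{1-\sigma^2}<\gamma.$$

So the first part of (3) holds as well. By homogeneity, (3) extends to all multiples of $\xi_\beta$. One large $\beta$ serves the finitely many pairs $(i,N)$. ∎

Theorem 5 disproves Claim 3, with $\alpha_{\rm pri}$ as close to $1$ as we like. Since the closed loop cost is infinite, no positive function of $(\gamma,N,\hat N,d)$ can replace $\alpha_{\rm pri}$ when $d\ge2$. By the second property, repeating the test at other horizons up to $K$ gives no warning either.

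### 3.2. Soft Constraints

With a nonquadratic cost, the horizon at which a mode is noticed can depend on its amplitude. One mode then serves many horizons. Let $\phi(z)=z-\operatorname{sat}(z)$, where $\operatorname{sat}$ is the projection onto $[-1,1]$.

**Theorem 6.** *Let $0<\gamma\le1$ and $K\ge3$. Put $\beta=8/\gamma$, $\eta=\gamma/4$ and $c=\beta^{-5K}$. The problem*

$$z^+=\beta z+u,\qquad w^+=u,\qquad l=u^2+\eta w^2+cz^2+\phi(z)^2$$

*is controllable and satisfies Assumption 1 with $\kappa=1+1/c$. Let $z(0)=1$, and let $(N_n)$ be any sequence in $\{3,\dots,K\}$ with $N_{n+1}\ge N_n-1$. Then every plan along the closed loop satisfies (3), but $z(n)\ge\beta^{-K}$ for all $n$. In particular, the closed loop cost is infinite.*

*Proof.* Controllability is immediate, and Assumption 1 holds for the squared norm $2(u^2+\eta w^2+cz^2)$. We first show that if $3\le N\le K$ and

$$2\beta^{1-N}\le z_0\le1,\tag{4}$$

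then the $N$-plan satisfies (3) and

$$\beta^{k+1-N}\le z_k\le1\qquad(1\le k\le N-2).\tag{5}$$

Since $z_k=(z_{k+1}-u_k)/\beta$ and $\beta\ge8$, backward induction gives (5) for every trajectory with

$$1\le z_{N-1}\le3,\qquad-2\le u_k\le0\quad(1\le k\le N-2).\tag{6}$$

*Step 1: the problem with $c=0$.* Put

$$v=\frac{\beta^{N-1}z_0-1}{1+\eta+\sum_{j=0}^{N-2}\beta^{2j}},\qquad\bar u_k=-\beta^{N-2-k}v\quad(k\le N-2),\qquad\bar u_{N-1}=0.$$

By (4) we have $\frac12\beta^{4-2N}\le v\le\beta^{3-N}$. The resulting trajectory has $\bar z_{N-1}=1+(1+\eta)v$, so it satisfies (6) and (5). The penalty is thus active only in the last stage. For $k\le N-2$, the derivative of the cost with respect to $u_k$ is

$$2(1+\eta)\bar u_k+2\beta^{N-2-k}(1+\eta)v=0.$$

The derivative with respect to $u_{N-1}$ vanishes too. Hence $\bar u$ is stationary.

*Step 2: restoring $c$.* Let $G_c(u)$ be the vector with entries $u_k,\sqrt\eta\,w_k,\sqrt c\,z_k,\phi(z_k)$ for $0\le k<N$. The cost of $u$ is $\|G_c(u)\|^2$. We have

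$$\phi(z)^2-\phi(\bar z)^2-2\phi(\bar z)(z-\bar z)\ge(\phi(z)-\phi(\bar z))^2,$$

because the difference of the two sides is $2\phi(\bar z)(\operatorname{sat}\bar z-\operatorname{sat}z)\ge0$. Together with the stationarity of $\bar u$, this gives for the true optimal input $u$

$$\|G_c(u)-G_0(\bar u)\|^2\le\|G_c(u)\|^2-\|G_0(\bar u)\|^2\le c\sum_{k<N}\bar z_k^2\le9Kc\le(v/10)^2.$$

In particular, the plan satisfies (6), and therefore (5).

For $1\le k\le N-2$, the number $R_k=T_{N,k}-\eta w_k^2$ is the squared norm of a subvector of $G_c(u)$. The same subvector of $G_0(\bar u)$ has squared norm

$$(1+\eta)\sum_{j=k}^{N-2}\bar u_j^2+(1+\eta)^2v^2\le3\bar u_k^2.$$

Since $v\le|\bar u_k|$, we obtain

$$\sqrt{R_k}\le(\sqrt3+0.1)|\bar u_k|,\qquad|w_k|=|u_{k-1}|\ge(\beta-0.1)|\bar u_k|.$$

Hence $R_k\le4w_k^2/\beta^2=\frac\gamma4\eta w_k^2$. It follows that $T_{N,k}\le(1+\frac\gamma4)V_1(x_k)$ and $T_{N,1}\le\frac54\eta u_0^2\le\gamma\lambda_0$. This proves (3).

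*Step 3: the closed loop.* Call $n$ a restart if $n=0$ or $N_n\ge N_{n-1}$. Suppose that (4) holds at a restart $n$ with horizon $N$, as it does at $n=0$. Since all horizons are at least $3$, the next restart is $n+k$ for some $1\le k\le N-2$.

Until then the horizon decreases by one per step. The plans are therefore tails of the plan at time $n$, and they inherit (3). Finally, $N_{n+k}\ge N-k+1$, so (5) gives (4) at time $n+k$. Induction completes the proof. ∎

The shortening strategy of [12, Theorem 10] lowers the horizon by one per step, and Theorem 6 allows arbitrary increases up to $K$. So combining this strategy with a prolongation rule does not help within that range.

## 4. Correcting the A Priori Estimate

In the examples, one additional stage changes the optimal value substantially although both plans have cheap tails. We now bound how often this can happen. Fix an integer $r>d$ and put

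$$C_r=\begin{cases}\dfrac{2r}{r-d}&\text{if }\kappa=1,\\[2mm]6\,(r\sqrt\kappa)^{r/(r-d)}&\text{if }\kappa>1.\end{cases}$$

For instance, $C_{d+1}=2(d+1)$ for quadratic costs, and $C_{2d}\le24d^2\kappa$ in general. For $1\le L\le M<N$ we consider the inequality

$$V_N(x)-V_M(x)\le C_r\big(T_{N,L}(x)+T_{M,L}(x)\big).\tag{7}$$

The triple $(L,M,N)$ is called *bad* if (7) fails for some $x$.

**Lemma 7.** *Under Assumption 1, there are no $r$ bad triples $(L_i,M_i,N_i)$ with*

$$L_i\le L_{i+1},\qquad N_i-L_i\le M_{i+1}-L_{i+1}\qquad(1\le i<r).\tag{8}$$

The proof pairs costates with states and obtains an almost triangular matrix of rank at most $d$. Related rank arguments are used for perturbed identity matrices [1] and for the eluder dimension of linear functions [14]. The trace used for $\kappa=1$ is familiar as the effective number of parameters in ridge regression.

*Proof.* Take $r$ triples satisfying (8), each with an arbitrary initial state. We show that (7) holds for at least one of them. In Steps 1 and 2 we omit the index $i$.

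*Step 1: the difference of two plans.* Let $a$ be the $N$-plan and $b$ the $M$-plan, and set $b_k=0$ for $M\le k<N$. Put

$$\delta_k=a_k-b_k,\qquad g_k=\nabla l(a_k)-\nabla l(b_k),\qquad h=\sum_{k<L}\langle g_k,\delta_k\rangle,$$

and let $T=T_{N,L}(x)+T_{M,L}(x)$. From (1) we get

$$\sum_{k<L}|\delta_k|^2\le h,\quad\sum_{k<L}|g_k|^2\le\kappa h,\quad\sum_{k=L}^{N-1}|\delta_k|^2\le4T,\quad\sum_{k=L}^{N-1}|g_k|^2\le4\kappa T.\tag{9}$$

Let $Z_k$ be the space of trajectories of length $k$ starting in $0$. By optimality, the gradient sequence of a $k$-plan is orthogonal to $Z_k$. Since $\nabla l(0)=0$, this yields

$$\sum_{k<N}\langle g_k,e_k\rangle=0\qquad(e\in Z_N).\tag{10}$$

Also $(\delta_k)_{k<M}\in Z_M$, so $\sum_{k<N}\langle\nabla l(b_k),\delta_k\rangle=0$. Convexity and (9) now give

$$V_N(x)-V_M(x)\le\sum_{k<N}\langle\nabla l(a_k),\delta_k\rangle=\sum_{k<N}\langle g_k,\delta_k\rangle\le h+4\sqrt\kappa\,T.\tag{11}$$

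*Step 2: a costate.* For $\xi\in\mathbb R^d$, choose any trajectory $e$ of length $N-L$ starting in $\xi$ and put

$$\pi(\xi)=\sum_{k<N-L}\langle g_{L+k},e_k\rangle.\tag{12}$$

The difference of two choices, preceded by $L$ zeros, lies in $Z_N$. By (10), $\pi$ is therefore a well defined linear functional. Concatenating trajectories and using (10) again, we find

$$-\pi(\xi)=\sum_{k<L}\langle g_k,e_k\rangle\qquad\text{for every }e\in Z_L\text{ ending in }\xi.\tag{13}$$

*Step 3: the rank argument.* Let $\xi_i$ be the state in which $(\delta^i_k)_{k<L_i}$ ends. By (13), $-\pi_i(\xi_i)=h_i$.

For $j<i$, insert the trajectory $(\delta^j_k)_{k<L_j}$, preceded by $L_i-L_j$ zeros, into (13). With (9) this gives

$$|\pi_i(\xi_j)|\le\sqrt{\kappa h_ih_j}.$$

For $j>i$ we have $N_i-L_i\le M_j-L_j$. Hence $(\delta^j_{L_j+k})_{k<N_i-L_i}$ is a trajectory starting in $\xi_j$. Inserting it into (12) gives

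$$|\pi_i(\xi_j)|\le4\sqrt{\kappa T_iT_j}.$$

Suppose $\kappa>1$. If some $h_i$ vanishes, (11) proves (7). Otherwise put $\theta=\max_iT_i/h_i$ and consider the $r\times r$ matrix

$$\Gamma_{ij}=-\pi_i(\xi_j)/\sqrt{h_ih_j},$$

which has rank at most $d$. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is lower triangular with unit diagonal and $\Gamma_2$ is strictly upper triangular. The spectral norms satisfy $\|\Gamma_1\|\le r\sqrt\kappa$ and $\|\Gamma_2\|\le4r\sqrt\kappa\,\theta$.

By the rank bound, the $r-d$ smallest singular values of $\Gamma_1$ are at most $\|\Gamma_2\|$. Thus

$$1=\det\Gamma_1\le(r\sqrt\kappa)^d\,(4r\sqrt\kappa\,\theta)^{r-d}.$$

An index attaining $\theta$ therefore satisfies $h_i\le4(r\sqrt\kappa)^{r/(r-d)}T_i$. Since $r\ge2$, (7) follows from (11).

*Step 4: the constant for $\kappa=1$.* Now $l=\frac12|\cdot|^2$ and $g=\delta$. Put $t=\sum_{k=L}^{N-1}|\delta_k|^2\le4T$. The identity $\sum_{k<N}\langle b_k,\delta_k\rangle=0$ gives $V_N(x)-V_M(x)=(h+t)/2$.

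Write $V_k(x)=\frac12x^\top P_kx$, where $0=P_0\preceq P_1\preceq\cdots$. Give $Z_L$ the norm $\|e\|^2=\sum_k|e_k|^2$. Let $S:Z_L\to\mathbb R^d$ map a trajectory to its end state, and put $\Sigma_L=SS^*$. Prepending a zero embeds $Z_L$ isometrically in $Z_{L+1}$ and preserves the end state. Hence $\Sigma_L\preceq\Sigma_{L+1}$.

For every $\zeta\in\mathbb R^d$, direct minimization gives

$$\min_{e\in Z_L}\big\{\|e\|^2+(\zeta+Se)^\top P_k(\zeta+Se)\big\}=\zeta^\top Y_{L,k}\zeta,\qquad Y_{L,k}=P_k(I+\Sigma_LP_k)^{-1},$$

with minimizer $e=-S^*Y_{L,k}\zeta$. In particular, the symmetric matrices $Y_{L,k}$ are nondecreasing in $k$.

Take for $\zeta$ the end state of the $L$-plan at $x$. This plan is orthogonal to $Z_L$, so the minimum equals $2(V_{L+k}(x)-V_L(x))$. The minimizer is the difference of the $(L+k)$-plan and the $L$-plan on the first $L$ stages. With $D=Y_{L,N-L}-Y_{L,M-L}\succeq0$ we obtain

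$$h+t=\zeta^\top D\zeta,\qquad h=\zeta^\top D\Sigma_LD\zeta\le\operatorname{tr}(\Sigma_LD)\,(h+t).$$

Now consider

$$\psi(L,k)=\operatorname{tr}(\Sigma_LY_{L,k})=d-\operatorname{tr}\big((I+\Sigma_LP_k)^{-1}\big).$$

The matrices $\Sigma P$, $\Sigma^{1/2}P\Sigma^{1/2}$ and $P^{1/2}\Sigma P^{1/2}$ have the same eigenvalues. So $\psi$ takes values in $[0,d]$ and is nondecreasing in both arguments. By (8),

$$\sum_{i=1}^r\operatorname{tr}(\Sigma_{L_i}D_i)=\sum_{i=1}^r\big(\psi(L_i,N_i-L_i)-\psi(L_i,M_i-L_i)\big)\le d.$$

Some term is at most $d/r$. For that index $h+t\le\frac r{r-d}\,t$, which gives (7). ∎

### 4.1. Fixed Horizons

Lemma 7 leads to an a priori estimate which uses only the first predicted stage cost and at most $r$ final ones.

**Theorem 8.** *Let Assumption 1 hold and let $r>d$. There is a set $E$ of at most $r-1$ horizons, depending only on $(A,B,l,r)$, with the following property. Suppose that a closed loop with constant horizon $N\ge3$, $N\notin E$, satisfies*

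$$T_{N,\max\{N-r,2\}}(x(n))\le\varepsilon\,l_n\qquad\text{for all }n.\tag{14}$$

*If $\alpha=1-2C_r\varepsilon>0$, then (2) holds and $x(n)\to0$.*

*Proof.* Put $H_0=2$. As long as possible, let $H_i$ be the smallest $N>H_{i-1}$ for which $(N-i,N-1,N)$ is bad. The resulting triples satisfy (8), so by Lemma 7 the process stops after at most $r-1$ steps. Let $E$ consist of the $H_i$ with $i\ge1$.

For $N\ge3$ outside $E$, put $i=1+\#\{H\in E:H<N\}$. Then $i\le\min\{r,N-2\}$, and $(N-i,N-1,N)$ is not bad.

Let $v_n=V_N(x(n))$ and let $\tau_n$ be the left side of (14). The $(N-1)$-plan at $x(n+1)$ is the tail of the $N$-plan at $x(n)$. Its cost is $v_n-l_n$, and

$$T_{N-1,N-i}(x(n+1))=T_{N,N-i+1}(x(n))\le\tau_n.$$

Applying (7) at $x(n+1)$ thus gives

$$v_{n+1}-v_n+l_n\le C_r(\tau_n+\tau_{n+1}).\tag{15}$$

Put $W_n=v_n-C_r\tau_n$. Since $v_n\ge l_n$ and $C_r\tau_n\le l_n/2$, we have $0\le W_n\le v_n$. By (14) and (15),

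$$W_{n+1}\le W_n-l_n+2C_r\tau_n\le W_n-\alpha l_n.$$

Summation, as in relaxed dynamic programming [7], proves (2). ∎

In terms of the original test, the result reads as follows.

**Corollary 9.** *In the setting of Theorem 8, let $N\notin E$ and $2\le\hat N<N$. Suppose that all plans along the closed loop pass the test $(\gamma,\hat N)$. Then (2) holds with*

$$\alpha=1-2C_r(\gamma+1)q^s,\qquad s=\min\big\{N-\hat N,\ \max\{N-r,2\}\big\},$$

*provided that $\alpha>0$. Moreover:*

1. *If $\alpha_{\rm pri}\ge0$, then $1-\alpha\le2^{r+2}C_r(1-\alpha_{\rm pri})^{1/(r+1)}$.*
2. *If $\kappa=1$, $r=d+1\le\hat N$ and $\gamma\ge4d+5$, then $\alpha\ge\alpha_{\rm pri}$.*

*Proof.* The test gives $T_{N,0}\le(\gamma+1)\lambda_0$ and $T_{N,k+1}\le qT_{N,k}$ for $k<N-\hat N$. So (14) holds with $\varepsilon=(\gamma+1)q^s$.

For item 1, note that $s\ge1$ and $N-\hat N+2\le s+r$. If $\gamma\ge1$, then $q\ge\frac12$ and $\varepsilon\le2^{r+1}(1-\alpha_{\rm pri})$. If $\gamma\le1$, then $\varepsilon\le2q^s$ and

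$$q^{(r+1)s}\le q^{N-\hat N+2}\le1-\alpha_{\rm pri}.$$

For item 2, we have $s=N-\hat N$ and $4(d+1)(\gamma+1)\le\gamma^2$. ∎

Thus, for quadratic costs, $d+1\le\hat N<N$ and $\gamma\ge4d+5$, Claim 3 is true with its own formula at all but $d$ horizons. By Theorem 5 it can be false at $d-1$ horizons in the same parameter range.

The corrected formula is also less conservative for large $\gamma$. For $\hat N\ge r$, it reaches a target $\bar\alpha\in(0,1)$ as soon as

$$N-\hat N\ge(\gamma+1)\ln\frac{2C_r(\gamma+1)}{1-\bar\alpha}.$$

For fixed $C_r$ and $\bar\alpha$ this grows like $\gamma\ln\gamma$, whereas $\alpha_{\rm pri}\ge\bar\alpha$ requires about $2\gamma\ln\gamma$.

Next we show that neither the exceptions nor a power of $\kappa$ can be avoided.

**Proposition 10.**

1. *For any $d$ horizons of length at least three and any $\varepsilon>0$, there is a controllable problem with $d$ states and $\kappa=1$ which has, at each of these horizons, a diverging closed loop satisfying (14). Hence no finite constant in place of $C_r$ allows fewer than $d$ exceptions in Theorem 8.*
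2. *Let $d=2$ and $\kappa=1+2^{15K}$ with an integer $K\ge2r+1$. Any constant which can replace $C_r$ in Theorem 8 is at least $2^{-2r-1}(\kappa-1)^{1/15}$.*

*Proof.* For item 1, take the product of $d$ problems from Lemma 4, one for each prescribed horizon. Starting on the corresponding coordinate axis, the state grows by the factor $2+o(1)$ per step, while $T_{N,1}/\lambda_0=O(1/\beta)$.

For item 2, use Theorem 6 with $\gamma=1$. One of the $r$ horizons $K-r+1,\dots,K$, say $N$, lies outside $E$. Its closed loop has infinite cost and, by (3), satisfies (14) with $\varepsilon=2^{1-(N-r)}$. So the constant is at least $1/(2\varepsilon)\ge2^{K-2r-1}$. ∎

### 4.2. Varying Horizons

The stability result for varying horizons in [12, Theorem 7] needs a hypothesis comparing the feedback laws of different horizons [12, Assumption 6]. In our setting, Lemma 7 replaces this hypothesis as long as the horizon avoids a small set.

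**Theorem 11.** *Let Assumption 1 hold, and let $r>d$ and $L\ge1$. There is a set $E_L$ of at most $r-1$ horizons, depending only on $(A,B,l,r,L)$, with the following property. Suppose that for all $n$*

- *$N_n>L$ and $T_{N_n,L}(x(n))\le\varepsilon l_n$;*
- *no $H\in E_L$ satisfies $N_n\le H\le N_{n+1}$.*

*If $\alpha=1-2C_r\varepsilon>0$, then (2) holds and $x(n)\to0$.*

*Proof.* Put $H_0=L$. As long as possible, let $H_i$ be the smallest $N$ for which some triple $(L,M,N)$ with $M\ge H_{i-1}$ is bad. By Lemma 7, the $H_i$ with $i\ge1$ form a set $E_L$ of at most $r-1$ elements. Every bad triple $(L,M,N)$ satisfies $M<H_i\le N$, where $i$ is the largest index with $H_{i-1}\le M$.

Put $v_n=V_{N_n}(x(n))$ and $\tau_n=T_{N_n,L}(x(n))$. If $N_{n+1}\ge N_n$, then $(L,N_n-1,N_{n+1})$ is not bad, and (7) at $x(n+1)$ gives (15). If $N_{n+1}<N_n$, then

$$v_{n+1}\le V_{N_n-1}(x(n+1))=v_n-l_n,$$

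so (15) holds again. We conclude as in Theorem 8. ∎

If all plans pass the test $(\gamma,\hat N)$ and $N_n\ge\hat N+L$, the first condition holds with $\varepsilon=(\gamma+1)q^L$. The second condition permits every shortening. It also permits arbitrary switching within each of the at most $r$ intervals that remain when $E_L$ is removed.

## 5. Numerical Results

We illustrate the failure with integer data. Let $N=3$, $\hat N=2$ and

$$z^+=100z+u,\qquad w^+=u,\qquad l=z^2+25w^2+174u^2.$$

The optimality conditions are

$$u_2=0,\qquad199u_1+z_2=0,\qquad199u_0+z_1+100z_2=0.$$

They do not involve $w_0$. For $z_0=203$ they give the following plan.

| $k$ | $z_k$ | $w_k$ | $u_k$ |
|---|---|---|---|
| 0 | $203$ | arbitrary | $-19902$ |
| 1 | $398$ | $-19902$ | $-199$ |
| 2 | $39601$ | $-199$ | $0$ |

Here $u_0^2=396\,089\,604$ and

$$T_{3,1}=25u_0^2+1\,576\,278\,204<29u_0^2,\qquad\lambda_0>174u_0^2,\qquad V_1(x_1)>25u_0^2.$$

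So (3) holds with $\gamma=1/6$. By homogeneity it holds whenever $z_0\ne0$, and it is trivial for $z_0=0$. The test is therefore passed at every state of the plane, and Claim 3 reports $\alpha_{\rm pri}=251/252$. The actual closed loop is

$$z(n+1)=\tfrac{398}{203}\,z(n),$$

which diverges for every $z(0)\ne0$.

The failure is isolated, in line with Section 4. For a general horizon, the closed loop factor of $z$ is $19900/(199+p_{N-1})$, where $p_1=1$ and $p_{k+1}=1+1\,990\,000\,p_k/(199+p_k)$. This factor is below $0.011$ for all $N\ge4$.

## 6. Conclusion

Decay of the predicted stage costs does not certify closed loop stability, even for linear quadratic problems in the plane. Adaptation strategies which accept a horizon on this evidence alone need a further safeguard. For unconstrained linear systems with smooth, strongly convex costs, a corrected estimate holds at all but $d$ horizons, and this number is optimal. The test itself does not reveal which horizons are exceptional.

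For the original test, in the range of item 2 of Corollary 9, we leave open whether the largest possible number of failures is $d-1$ or $d$. Our upper bound does not cover hard constraints or nonlinear dynamics. Proposition 10 shows that any extension to general convex costs must involve more than the dimension.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, Combin. Probab. Comput. 18 (2009) 3–15.

[2] H. Chen, F. Allgöwer, A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability, Automatica 34 (1998) 1205–1217.

[3] A. Couthures, G. Bianchin, J. M. Hendrickx, Performance estimation reveals worst-case limitations of finite-horizon LQR, arXiv:2612.24277 (2026).

[4] F. Di Palma, L. Magni, On optimality of nonlinear model predictive control, Systems Control Lett. 56 (2007) 58–61.

[5] L. Grüne, J. Pannek, Practical NMPC suboptimality estimates along trajectories, Systems Control Lett. 58 (2009) 161–168.

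[6] L. Grüne, J. Pannek, M. Seehafer, K. Worthmann, Analysis of unconstrained nonlinear MPC schemes with time varying control horizon, SIAM J. Control Optim. 48 (2010) 4938–4962.

[7] L. Grüne, A. Rantzer, On the infinite horizon performance of receding horizon controllers, IEEE Trans. Automat. Control 53 (2008) 2100–2111.

[8] T. Jahn, J. Pannek, Stability of constrained adaptive model predictive control algorithms, arXiv:1105.3266 (2011).

[9] S. S. Keerthi, E. G. Gilbert, Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: stability and moving-horizon approximations, J. Optim. Theory Appl. 57 (1988) 265–293.

[10] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto, Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality, arXiv:2604.08521 (2026).

[11] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

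[12] J. Pannek, Horizon adaptation for nonlinear model predictive controllers with guaranteed degree of suboptimality, arXiv:1105.3037 (2011).

[13] J. Pannek, K. Worthmann, Stability and performance guarantees for MPC algorithms without terminal constraints, arXiv:1109.6153 (2011).

[14] D. Russo, B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, in: Advances in Neural Information Processing Systems 26, 2013.
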